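# STOCHASTICALLY ROUNDED ATTENTION: T TOKENS GIVE log T BITS OF MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what fixed-precision attention can compute when its sums are accumulated in order and rounded stochastically. Under round-to-nearest, a fixed decoder-only Transformer decides only regular languages, however long its chain of thought. We prove that with as little as one random bit per rounding, fixed decoders generating $2^{O(S)}$ tokens decide exactly $\mathsf{BPSPACE}(S)$, for every space-constructible $S\ge n$. Exponential chain of thought therefore gives exactly $\mathsf{PSPACE}$, and unbounded chain of thought gives all decidable languages. If the input can be replayed on request, the equality extends to $S\ge\log n$, so polynomial chain of thought gives exactly $\mathsf{BPL}$. The construction runs in bfloat16 with one attention head, greedy decoding, and no positional encoding. It stores its work tape in the probability distribution of the attention output. For static-source readers we also prove a tight time–precision law: set disjointness with $Q\ge N^3$ reads requires, and can be solved with, precision $\Theta(\log(2+N/\log Q))$.

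## 1 INTRODUCTION

A deployed Transformer is a finite object. Its weights, width, and number format are chosen once, and only its context grows. When attention is accumulated in order and rounded deterministically, the whole context acts on later tokens through a table of bounded size. Anonymous (2027) uses such a table to prove that no amount of recurrence makes up for sublogarithmic precision. Appendix I.3 of that paper leaves independent stochastic rounding open. Does the obstruction come from finite precision, or from deterministic rounding?

We show that stochastic rounding removes it, and we find the exact cost. Let $\mathsf{CoT}_r[T]$ be the class of languages decided with bounded error in $T$ tokens by a fixed decoder that uses $r$ random bits per rounding. For every finite $r\ge1$, in any format with enough exponent range, we prove

$$\mathsf{CoT}_r\big[2^{O(S)}\big]=\mathsf{BPSPACE}(S)\qquad(S\ge n\text{ space-constructible}).$$

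A rounded accumulator takes finitely many values, but its distribution can carry arbitrarily many digits. The difficulty is to use them. Estimating $S$ digits of a probability appears to require a counter of about $2S$ bits, and the decoder has nowhere to keep that counter except in other probabilities. We break this circle with procedures that average, copy, and compare probabilities to any accuracy under finite control. Conversely, $T$ tokens can exploit only $O(\log T)$ digits.

### 1.1 Architectural correspondence

A key–value cache is a static source to which the reader may append. Its records never change, and every later access is an attention row with a finite query. One response-table analysis therefore covers both the latent readers of Anonymous (2027) and causal decoders. For fixed decoders with greedy decoding, the outcome is as follows.

| Generated tokens | Round-to-nearest | Stochastic rounding, finite $r$ |
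|---|---|---|
| Polynomial, with input replay | Only regular languages | Exactly $\mathsf{BPL}$ |
| $2^{\mathrm{poly}(n)}$ | Only regular languages | Exactly $\mathsf{PSPACE}$ |
| Unbounded | Only regular languages | Exactly the decidable languages |

### 1.2 Related work

**Finite-precision limits.** The deterministic response table appears in Anonymous (2027) and, as a finite head state, in Nowak et al. (2026). The latter also observe that a term can vanish from the softmax denominator while still affecting the numerator, which we use. Qiao et al. (2026) prove that a fixed finite-precision Transformer is not Turing complete in their arithmetic model. Our table holds probabilities, and its size grows with the logarithm of the number of reads.

**Universality.** Earlier simulations let some part of the model grow. This may be the precision (Pérez et al., 2021; Merrill & Sabharwal, 2024; Anonymous, 2027), the width or depth (Li et al., 2024; Brösamle & Eckstein, 2026), or a window matched to the space bound (Li & Wang, 2025; Li et al., 2026; Zhou & Lu, 2026). Schuurmans et al. (2024) fix the model and change the decoding rule. Cui et al. (2026) emphasize these dependencies. Our construction has none of them. It is exponentially slower than the best of those simulations, and our converse shows that this is unavoidable in our model.

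**Computing with probabilities.** Rabin (1963) encoded words in acceptance probabilities. Freivalds (1981) compared counts by racing rare events, and Condon & Lipton (1989) applied such races to counter machines. Soloveichik et al. (2008) simulate counter machines with summable error. Dwork & Stockmeyer (1992) bound two-way probabilistic automata by discretizing transition probabilities, and show that they cannot recognize palindromes. We also use stochastic averaging (Gaines, 1969), approximate counting (Morris, 1978), majority amplification (von Neumann, 1956), Cantor encodings (Siegelmann & Sontag, 1995), and ping-pong over a local field (Tits, 1972). Add-then-subtract rounding is the repair operation of Anonymous (2027), and Chakrabarti et al. (2026) use such pairs inside attention sums. Our new ingredients are recovery of a prompt from rounding noise and a rewritable memory that holds $S$ bits at cost $2^{O(S)}$.

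## 2 MODEL AND RESOURCE ACCOUNTING

Let $\mathbb F$ be a binary floating-point format with $p\ge2$ fraction bits, gradual underflow, least positive element $\sigma$, and largest element $\Omega$. Results beyond $\pm\Omega$ saturate. Suppose $t$ lies between adjacent elements $t^-\le t<t^+$, and put $f=(t-t^-)/(t^+-t^-)$.

For an integer $r\ge1$, the rule $\mathrm{SR}_r$ rounds $2^rf$ to the nearest integer $j$, with ties to even. It returns $t^+$ with probability $j/2^r$ and $t^-$ otherwise. This is the bias-corrected rule of Fitzgibbon & Felix (2025). For example, computing in binary32 and then rounding stochastically to bfloat16 is $\mathrm{SR}_{16}$. The ideal rule $\mathrm{SR}_\infty$ returns $t^+$ with probability $f$. Both rules fix representable numbers and commute with negation in distribution.

**Reference numerical semantics.** We use the attention row of Anonymous (2027), with a rounding rule $\mathrm{rd}$ and a deterministic exponential $E$. Given scores $\ell_i$ and values $v_i$,

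$$z=\max_i\ell_i,\qquad a_i=E(\mathrm{rd}(\ell_i-z)),\qquad D=\mathrm{fold}_i\ \mathrm{rd}(D+a_i),\tag{1}$$

$$w_i=\mathrm{rd}(a_i/D),\qquad y_c=\mathrm{fold}_i\ \mathrm{rd}\big(y_c+\mathrm{rd}(w_iv_{i,c})\big).\tag{2}$$

Each fold runs from left to right, starting at zero. The noise is *fresh* if each score and each rounding is drawn independently from a distribution determined by its arguments. Stochastic rounding is always fresh in this paper.

The format is *suitable for $r$* if

$$\sigma\le2^{-p-r-1},\qquad\Omega\ge2^{2p+2r+4},\tag{3}$$

and there is a positive integer $\lambda$ with $\lambda,2\lambda\in\mathbb F$ such that

$$E(0)=1,\qquad E(-\lambda)=\sigma,\qquad E(t)=0\quad(t\le-2\lambda).\tag{4}$$

For $r=\infty$ we require suitability for $r=1$. With a correctly rounded exponential, bfloat16 is suitable for $r\le54$ (take $\lambda=92$), and binary32 for $r\le38$ (take $\lambda=103$). All constructions assume a fixed suitable format, and constants may depend on it and on $r$.

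**Readers.** A reader has $J$ attention kernels over immutable, position-locally encoded records. Queries have $d_k$ coordinates, outputs have $d_v$, and scalars come from an alphabet of size at most $2^P$. An unrestricted controller starts in an input-independent state and evaluates at most $Q$ rows.

**Fixed decoders.** A fixed decoder is one causal Transformer, used at all lengths, with a finite vocabulary and no positional encoding. Each row covers the entire context. Keys and values are computed once and cached. For upper bounds, token-local operations and token selection may be any randomized maps between finite sets with rational probabilities. Our constructions use only affine/ReLU stages and greedy selection.

The prompt is $\mathtt{bos}\,x_1\cdots x_n$ with $x\in\{0,1\}^n$. The decoder decides a language in $T(n)$ tokens if, on every input, it stops with the correct verdict within $T(n)$ tokens with probability at least $2/3$. In the *replay* variant the prompt is $\mathtt{bos}$. Whenever the decoder emits $\mathtt{next}$, the next symbol of $x\#x\#\cdots$ is appended.

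The class $\mathsf{BPSPACE}(S)$ is defined by probabilistic Turing machines that use $O(S)$ work cells, halt on every coin sequence, and err with probability at most $1/3$. We write $\mathsf{BPL}=\mathsf{BPSPACE}(\log n)$.

## 3 A COMMUNICATION LAW FOR NOISY READS

Give Alice a prefix of the input and Bob the remainder. Write $\mathsf R^\to_\varepsilon$ for randomized one-way communication complexity with error $\varepsilon$.

**Theorem 1 (Noisy response table).** *Suppose a reader with fresh noise computes $f$ with error $\varepsilon$ using at most $Q\ge1$ rows. Put $K=2J\,2^{(d_k+d_v+3)P}$. For every $\delta\in(0,1)$,*

$$\mathsf R^\to_{\varepsilon+\delta}(f)\le K\big(\log_2(QK/\delta)+2\big).\tag{5}$$

**Corollary 2 (Disjointness resources).** *Fix $J,d_k,d_v$. Deciding disjointness of two subsets of $[N]$ with error $1/3$ and $Q\ge2$ rows requires $P=\Omega(\log(2+N/\log Q))$.*

The logarithmic precision bound thus survives all fresh noise for up to $2^{N^{1-\Omega(1)}}$ reads. The random masks of Anonymous (2027, Appendix I.3) escape it because they are correlated across positions.

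### 3.1 Simulating a decoder in small space

The table can be updated as records are appended.

**Theorem 3 (Space bound).** *Fix a decoder of any depth under $\mathrm{SR}_r$, $1\le r\le\infty$, and fix $\delta>0$. Given $t\ge2$, a probabilistic Turing machine can sample the decoder's run up to context length $t$, within total variation distance $\delta$, using $O(\log t)$ cells and always halting.*

Appendix A proves these three statements.

## 4 PROBABILITY REGISTERS AND A FIXED-PRECISION COMPILER

A *channel* is a start value in $\mathbb F$ followed by a list of values. To *sample* it, run

$$y\leftarrow\mathrm{SR}_r\big(y+\mathrm{SR}_r(\sigma v)\big)\tag{6}$$

over the listed values $v$, using fresh randomness. A *channel program* has finitely many channels and a finite vocabulary. Every token, including an input symbol, appends one specified value to each channel. In each step the program receives independent samples of all channels and chooses the next token as a function of them.

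### 4.1 Reading the prompt through rounding noise

**Lemma 4 (One-head realization).** *Every channel program is simulated exactly by a fixed decoder consisting of one attention head followed by a ReLU network. For finite $r$, each step takes one token. For $r=\infty$, each step takes finitely many tokens almost surely.*

**Lemma 5 (Prompt recovery).** *Let $1\le r\le\infty$. There are finitely many channels, unaffected by generated tokens, whose distributions determine the prompt $x$. For each $\delta>0$, a Turing machine with access to their samples outputs $x$ within $2^{O(n+1)}$ steps and $O(n+1)$ cells, with probability at least $1-\delta$.*

Each prompt symbol moves an accumulator randomly up or down the floating-point grid. A parity argument shows that the two transition matrices generate a free monoid. Appendices B and C give the proofs.

### 4.2 Space-bounded machine simulation

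A *register* is a channel whose sample, between operations, is one of two fixed numbers, read as 0 and 1. Its *content* is the probability of 1. The content is determined by the tokens written so far, so sampling does not disturb it. A *source* is a fixed Boolean function of boundedly many register samples and fair coins. The *clock* is a channel that fires with probability $u=2^{-k}$, where the program can increase $k$ by one in a single step.

**Lemma 6 (Register arithmetic).** *Let $r$ be finite. There are finite-state procedures with the following guarantees for all sufficiently large $k$, conditional on any history. Each takes $O(u^{-43})$ expected steps.*

*(a) Given a source of mean $\zeta$ that does not involve register $X$, assignment leaves $|X-\zeta|\le u^2$, except with probability $u^2$. It changes no other register.*

*(b) Given a source of mean $\zeta$ with $|\zeta-\frac12|\ge u$, comparison reports whether $\zeta>\frac12$, except with probability $O(ku)$. It changes only two scratch registers.*

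The procedures do not depend on $k$, so slowing the clock is enough to raise their accuracy. Appendix D proves the lemma.

**Theorem 7 (Fixed-precision compiler).** *Let $r$ be finite and $\delta>0$. Let $A$ be a one-tape probabilistic Turing machine that starts on a blank tape and obtains its input through samples of the channels of Lemma 5, or through replay. There are a fixed one-head decoder, a constant $C$, and a coupling of the two runs with the following property. For every input and all $\tau,S\ge1$, with probability at least $1-\delta$: if $A$ halts within $\tau$ steps on $S$ cells, then the decoder gives the same verdict within $2^{C(S+\log\tau)}$ tokens.*

Combining the compiler with Lemma 5 and Theorem 3 gives the main result.

**Theorem 8 (Exact characterization).** *Let $r\ge1$ be finite. For every space-constructible $S(n)\ge n$,*

$$\mathsf{CoT}_r\big[2^{O(S)}\big]=\mathsf{BPSPACE}(S).\tag{7}$$

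*In particular, $\mathsf{CoT}_r[2^{\mathrm{poly}(n)}]=\mathsf{PSPACE}$. With no token bound, fixed decoders decide exactly the decidable languages. With replay, (7) holds for every space-constructible $S(n)\ge\log n$, so polynomially many tokens give exactly $\mathsf{BPL}$.*

Appendix E proves both theorems.

## 5 TASK CONSTRUCTIONS AND SEPARATION

**Disjointness.** Applying prompt recovery to one addressed block at a time matches Corollary 2.

**Theorem 9 (Time–precision law).** *Let $1\le r\le\infty$. For all large $N$ and all $Q\ge N^3$, a reader with one kernel and fixed dimensions decides disjointness with error $1/3$, at most $Q$ rows, and precision*

$$P=O\big(\log(2+N/\log Q)\big).$$

*Its source begins with one marker. Its keys, queries, and scores are exact integers, and its remaining row arithmetic is $\mathrm{SR}_r$ in a fixed format.*

At a sufficiently large constant precision, $2^{\Theta(N)}$ reads are therefore necessary and sufficient.

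**Rounding noise versus token sampling.** With deterministic rows, every entry of the table in Appendix A is 0 or 1, so a fixed decoder is a finite automaton. If it samples its tokens, it becomes a probabilistic automaton with an isolated cut point, and its language on ordinary prompts is still regular (Rabin, 1963). Sampling tokens thus cannot replace noise inside the row. A deterministic decoder with replay also decides only regular languages, since its verdict depends only on the state transformation induced by $x$.

**Ideal rounding.** Our registers use the fact that $\mathrm{SR}_r$ discards very small addends. Universality does not need this.

**Theorem 10 (Ideal stochastic rounding).** *Under $\mathrm{SR}_\infty$, fixed decoders with no token bound decide exactly the decidable languages.*

Appendix F proves Theorems 9 and 10. We do not know whether the rate in (7) is attained for $r=\infty$.

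**Scope.** These are expressivity results with large constants, and they make no claim about training. The constructions need subnormal numbers and stochastic rounding inside the ordered accumulation. They do not cover kernels that accumulate deterministically and round only the final output stochastically.

## AI USE STATEMENT

This manuscript and its proofs were written by an AI system. No experiments or machine verification were performed.

## A RESPONSE TABLES UNDER FRESH NOISE

Fix a kernel $j$, a query $q$, and scalars $z,D$, viewed as guesses for the maximum and the denominator. Define a Markov chain along the positions with state $(g,D',y)$, initially zero. Here $g$ is a bit, $D'$ a scalar, and $y$ a vector of $d_v$ scalars. At position $i$:

1. Draw $\ell_i$. Kill the chain if $\ell_i>z$, and set $g=1$ if $\ell_i=z$.
2. Draw $a_i$ using the guess $z$, and update $D'\leftarrow\mathrm{rd}(D'+a_i)$.
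3. Draw $w_i$ using the guess $D$, and update $y$ as in (2).

An undefined operation also kills the chain. Each position acts by a substochastic matrix determined by its record and by $(j,q,z,D)$. Let $\mu_{j,q,z,D}$ be the resulting subprobability vector. The *table* $\mu$ consists of all these vectors and has at most $K$ entries.

After the last position,

$$\Pr[\text{the row }(j,q)\text{ returns }y]=\sum_{z,D}\mu_{j,q,z,D}(1,D,y).\tag{8}$$

To see this, list the outcomes of all random operations in an actual evaluation. The list determines a maximum $z$ and a denominator $D$. The same list is a run of the chain with these guesses, ending with $g=1$ and $D'=D$. Every such run arises in this way. Corresponding operations have the same arguments, so the two lists have the same probability.

Suppose $0\le\tilde\mu\le\mu$ entrywise, with total deficit at most $\Delta$. Substochastic matrices preserve both properties. Substituting $\tilde\mu$ in (8) gives a subdistribution of the true response law with missing mass at most $\Delta$. A simulator that samples from it, and aborts on the missing mass, can be coupled to agree with the true row unless it aborts.

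*Proof of Theorem 1.* Alice computes the table after her prefix. She rounds each entry down to a multiple of $2^{-b}$, where $b=\lceil\log_2(QK/\delta)\rceil$, and sends it in $b+1$ bits. Bob advances the table over his positions and runs the controller. Each row aborts with probability at most $K2^{-b}\le\delta/Q$, so the error increases by at most $\delta$. □

*Proof of Corollary 2.* Disjointness needs $\Omega(N)$ bits at any fixed error below $1/2$ (Kalyanasundaram & Schnitger, 1992). With $\delta=1/12$, (5) gives $N\le2^{O(P)}\log Q$. Together with $P\ge1$, this is the claim. □

*Proof of Theorem 3.* Treat every head in every layer as a kernel, so that $K$ is constant. Process tokens in order, and within a token process layers in order. At each head, sample the new query and record, advance that head's table by the record, and round down to multiples of $2^{-b}$. Then sample the response through (8). Round all token-local distributions down in the same way. Each sample uses $b$ fair bits.

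Conditional on the records sampled so far, the stored table is below the exact one, with deficit at most $tK2^{-b}$. The total abort probability is therefore $O(t^22^{-b})$, which is at most $\delta$ for some $b=O(\log t)$. The simulator stores only the table, a position counter, and the current token's activations. □

## B CHANNELS IN ONE ATTENTION HEAD

*Proof of Lemma 4.* Embed tokens as one-hot vectors, so that all projections are exact. Use the scalar query 1. Give $\mathtt{bos}$ key 0 and all program tokens key $-\lambda$. Each channel is one value coordinate, and $\mathtt{bos}$ carries its start value. Then $z=0$, $a_1=1$, and $a_i=\sigma$ for $i>1$.

Let $r$ be finite. In rounding $1+\sigma$ we have $2^rf=2^{r+p}\sigma\le1/2$, so the result is 1. Hence $D=1$ at every context length, $w_i=a_i$, and (2) is exactly (6). Different coordinates use independent roundings.

For $r=\infty$, add a coordinate with value 1 at $\mathtt{bos}$ and 0 elsewhere. Its output is $\mathrm{SR}_\infty(1/D)$. If $D>1$, then $1/D\le(1+2^{-p})^{-1}\le1-2^{-p-1}$, and the last number is representable. This output therefore equals 1 exactly when $D=1$. Conditional on $D=1$, the other coordinates are exact independent channel samples. Otherwise the decoder emits a token $\mathtt{wait}$ with key $-2\lambda$, which has no effect on later rows. With $m$ tokens of key $-\lambda$, each attempt succeeds with probability

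$$(1-2^p\sigma)^m\ge2^{-m}.\tag{9}$$

It remains to compute the next token. For $y,t\in\mathbb F$, the quantity $s=\mathrm{ReLU}(\mathrm{rd}(y-t))$ is zero if $y\le t$ and at least $\sigma$ otherwise. Thus, for every outcome of the roundings,

$$\mathrm{ReLU}(\mathrm{rd}(\sigma-s))=\sigma\cdot\mathbf 1[y\le t].$$

Finitely many exact multiplications by powers of two turn this into a bit. These bits, over all $t\in\mathbb F$, determine $y$. The exact gates $1-b$ and $\mathrm{ReLU}(b+b'-1)$ then compute one-hot logits for the required token. □

**Programming conventions.** From now on, measure accumulators in units of $\sigma$. They are integers with at most $p+1$ significant bits. Their spacing is 1 below $2^{p+1}$, and $2^j$ on $[2^{p+j},2^{p+j+1}]$ for $j\ge1$. An integer value $v\in\mathbb F$ adds $v$ before rounding. The value $\pm\frac12$ adds $\pm1$ or 0, each with probability $1/2$. Channels not mentioned in a step receive 0.

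A channel kept in $\{0,1\}$ by exact additions of $\pm1$ stores a bit. Programs therefore have finite control. Each replayed symbol sets its own such bit, which the program then clears.

A *tally* starts at 0 and is incremented by appending $\frac12$. It *fires* when its sample is 0, which has probability $2^{-a}$ after $a$ increments. Tallies supply the clock and a fair coin. Every random sample that a procedure uses is requested before it is seen and is used once.

For finite $r$, put

$$h=2^r,\qquad\theta=1-1/h,\qquad\beta=2^{p+r+1}.$$

The spacing is $h$ just below $\beta$, $2h$ just above $\beta$, and $4h$ around $3\beta$. The definition of $\mathrm{SR}_r$ gives the following rules and their mirror images.

- **(R1)** Adding $+1$ at $\beta-h$ leads to $\beta$ with probability $1/h$. Adding $-1$ at $\beta$ leads to $\beta-h$ with probability $1/h$. Otherwise the state is unchanged.
- **(R2)** Adding $+1$ at $\beta$ has no effect, because $2^rf=1/2$ rounds to 0.
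- **(R3)** Adding $\pm1$ at $3\beta$ has no effect.

## C PROMPT RECOVERY

*Proof of Lemma 5.* Let $y_0<\cdots<y_m$ be the accumulator values in $[-\beta,\beta]$. For $r=\infty$, take all accumulator values. Use $m+1$ channels, one starting at each $y_e$. In all of them, the symbol 1 has value $+\frac12$, the symbol 0 has value $-\frac12$, and generated tokens have value 0.

Put $n_e=2(y_e-y_{e-1})$, a power of two that is at least 2. For finite $r$, each gap $y_e-y_{e-1}$ divides $2^r$, so $2^rf$ is an integer when $\pm1$ is added within that gap. Consequently:

- The symbol 1 moves $y_{e-1}$ to $y_e$ with probability $1/n_e$.
- The symbol 0 moves $y_e$ to $y_{e-1}$ with probability $1/n_e$.

There are no other moves. The chain cannot leave through either end, by (R2) or by saturation. Our channels sample the rows of the transition matrix $\Pi_x$ of the whole prompt.

**The matrix determines the prompt.** Describe a distribution by $F_e=\Pr[y\ge y_e]$ for $1\le e\le m$, and set $F_0=1$ and $F_{m+1}=0$. One symbol changes $F$ to $F'$, where

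$$n_eF'_e=(n_e-1)F_e+F_{e-1}\quad(\text{symbol }1),\qquad n_eF'_e=(n_e-1)F_e+F_{e+1}\quad(\text{symbol }0).\tag{10}$$

These triangular systems define affine bijections $\Phi_1,\Phi_0$ of $\mathbb Q^m$. Put $\Phi_x=\Phi_{x_n}\circ\cdots\circ\Phi_{x_1}$. The $m+1$ point masses give affinely independent vectors $F$, so $\Pi_x$ determines $\Phi_x$.

Let $R$ be the ring of rationals with odd denominator, and let $F'\in R^m$. Solve the first system in (10) for $F_1,F_2,\ldots$ in turn. Since $n_e$ is even and $n_e-1$ is odd, each $F_e$ lies in $R$ and satisfies

$$F_e\equiv F_{e-1}\equiv\cdots\equiv F_0=1\pmod{2R}.$$

Solving the second system in the opposite order gives $F_e\equiv F_{m+1}=0$. Thus $\Phi_b^{-1}(R^m)\subseteq b\mathbf 1+2R^m$ for $b\in\{0,1\}$. For nonempty $x$ it follows that

$$\Phi_x^{-1}(R^m)\subseteq x_1\mathbf 1+2R^m.$$

The two cosets are disjoint, and neither contains $R^m$. Hence $\Phi_x$ determines whether $x$ is empty and, if it is not, determines $x_1$. Composing with $\Phi_{x_1}^{-1}$ on the right and repeating determines $x$.

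**Sampling.** Add a tally that every prompt symbol increments, so that it fires with probability $2^{-n}$. Count in binary the samples $\tau$ up to its first firing, and put $n'=\lceil\log_2\tau\rceil+c$ for an integer constant $c$. A union bound and Markov's inequality give $n\le n'\le n+2c$, except with probability $2^{1-c}$.

Let $2^\kappa=\max_en_e$. When $n'\ge n$, all entries of $\Pi_x$ are multiples of $2^{-\kappa n'}$. Take $C4^{\kappa n'}$ samples of each channel, and round each frequency to the nearest such multiple. By Chebyshev's inequality, the result is $\Pi_x$ except with probability $(m+1)^2/C$. Finally, try every word of length at most $n'$, computing its matrix exactly. All numbers have $O(n')$ bits. Large constants $c$ and $C$ give the lemma. □

## D PROBABILITY REGISTERS

Here $r$ is finite. By (3), all the values appended below belong to $\mathbb F$, and no operation saturates.

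### D.1 Arbitrarily small updates

Put $G=4\beta=2^{p+r+3}$. A register rests in $\{0,G\}$ and has content $X=\Pr[y=G]$. A *raise of length $\ell$* appends the following values.

1. Append $-\beta$. The states become $-\beta$ and $3\beta$.
2. Append $+1$, followed by $\ell$ copies of $-1$. By (R3), the state $3\beta$ is unchanged. By (R1) and (R2), the state $-\beta$ ends at $-\beta+h$ with probability $\theta^\ell/h$, and at $-\beta$ otherwise.
3. Append $\beta$. The states become $0$, $h$, and $G$.
4. For $j=r+1,\ldots,p+r+3$, append $2^{p+j}$ and then $-2^{p+j}$.

Stage $j$ of step 4 fixes 0. It also fixes $G$, because the exponents of $G$ and $2^{p+j}$ differ by $|j-r-3|\le p$, which makes their sum representable. The middle state $2^{j-1}$ is carried to the midpoint of a gap of length $2^j$. It therefore becomes $0$ or $2^j$ with equal probability. After the $p+3$ stages, the surviving middle state is $G$.

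A raise thus fixes $G$ and moves 0 to $G$ with probability

$$\eta_\ell=\gamma\theta^\ell,\qquad\gamma=2^{-p-r-3}.$$

A *lowering* appends $-G$, the negated raise sequence, and $G$. Performing a raise when a bit $Z$ is 1, and a lowering when it is 0, changes the content exactly by

$$X\leftarrow X+\eta_\ell\,(Z-X).\tag{11}$$

Finite control cannot count to $\ell$, so we choose $\ell$ with an auxiliary channel, the *ruler*. It rests in $\{\beta-h,\beta\}$ and fires when its sample is $\beta-h$. Appending $+1$ multiplies its firing probability by $\theta$.

To reset that probability to 1, append

$$-(\beta-h),\qquad h\beta,\qquad-h\beta,\qquad\beta-h.$$

The first value gives the states $0$ and $h$. The spacing above $h\beta$ is $2h^2$, so the second value sends both states to $h\beta$, as in (R2). The last two additions are exact.

### D.2 Assignment

*Proof of Lemma 6(a).* Put $\alpha=u^7$ and $\nu=\alpha^3$. A *bell test* takes 21 clock samples and succeeds if all of them fire, which has probability $\nu$. One *update* proceeds as follows.

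1. Draw $Z$ from the source, reset the ruler, and begin the corresponding raise or lowering of $X$, with $\ell=0$.
2. Perform a bell test. If it succeeds, finish the raise or lowering and end the update.
3. Otherwise sample the ruler. If it fires, increase $\ell$ by one and append $+1$ to the ruler three times. In either case return to step 2.

After each update, perform another bell test, and stop if it succeeds. Both loops have geometric length with mean $1/\nu$, so the expected number of steps is $O(\nu^{-2})=O(u^{-42})$.

Let $W=\theta^\ell$ at the end of an update. On reaching length $j$, the update ends at that length with probability

$$s_j=\frac{\nu}{\nu+(1-\nu)\theta^{3j}}\le\frac{\alpha^3}{\theta^{3j}}.$$

Summing over the $j$ with $\theta^j\ge t$, and using $1/(1-\theta^3)\le h$, gives $\Pr[W\ge t]\le h\alpha^3/t^3$. Hence

$$\mathbb EW^2\le\alpha^2+\int_\alpha^\infty2t\,\frac{h\alpha^3}{t^3}\,dt=(1+2h)\alpha^2.$$

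Let $j^*$ be the least $j$ with $\theta^j\le\alpha$. Then $s_{j^*}\ge1/2$, so $\Pr[\ell\le j^*]\ge1/2$. Also $\theta^{j^*}\ge\alpha/2$, because $\theta\ge1/2$. Therefore $\mathbb EW\ge\alpha/4$.

Write $\eta=\gamma W$. The pairs $(\eta,Z)$ of successive updates are independent and identically distributed, and $\eta$ is independent of $Z$. By (11), the new content $X'$ satisfies

$$X'-\zeta=(1-\eta)(X-\zeta)+\eta(Z-\zeta).$$

The cross term of the square has mean zero, so

$$\mathbb E(X'-\zeta)^2\le(1-\mathbb E\eta)\,\mathbb E(X-\zeta)^2+\mathbb E\eta^2.$$

After $i$ updates, the mean squared error is at most $(1-\mathbb E\eta)^i+\mathbb E\eta^2/\mathbb E\eta$. The number of updates is independent of the updates themselves and takes each value with probability at most $\nu$. At termination, therefore,

$$\mathbb E(X-\zeta)^2\le\frac{\nu+\mathbb E\eta^2}{\mathbb E\eta}=O(\alpha)=O(u^7).$$

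Markov's inequality gives $\Pr[|X-\zeta|>u^2]=O(u^3)$, which is at most $u^2$ for large $k$. □

### D.3 Comparison

*Proof of Lemma 6(b).* Assign the source to a scratch register $U$. Then repeat the following round. Assign to a second register the majority of three samples of $U$, exchange the two names in finite control, and sample the clock. Stop when the clock fires, and output a sample of $U$.

The expected number of assignments is $1+1/u$. This gives the time bound. It also shows that the probability that any assignment fails is at most $2u$.

Suppose none fails, and assume by symmetry that $\zeta\ge\frac12+u$. Initially $d=U-\frac12\ge u/2$. Exact majority maps $d$ to $\frac32d-2d^3$. While $u/2\le d\le2/5$, a round therefore produces a new value of at least $1.18d-u^2\ge1.1d$. After $O(k)$ rounds, $e=1-U$ is at most $1/10$.

From then on, a round replaces $e$ by at most $3e^2+u^2\le0.3e+u^2$. After $O(k)$ further rounds, $e\le2u^2$ permanently. The loop stops before this point with probability $O(ku)$. Otherwise the final sample is wrong with probability at most $2u^2$. □

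## E THE COMPILER AND THE CHARACTERIZATION

**Writing a word.** Associate an interval $[L_w,H_w]$ with each binary word $w$. The empty word has $[0,1]$. The words $w0$ and $w1$ have the leftmost and rightmost quarters of the interval of $w$. A *pointer* to $w$ is a pair of registers approximating $L_w$ and $H_w$.

Two assignments initialize a pointer to the empty word. One assignment appends a bit:

$$H\leftarrow\tfrac34L+\tfrac14H\quad(\text{bit }0),\qquad L\leftarrow\tfrac14L+\tfrac34H\quad(\text{bit }1).$$

Each right-hand side is the mean of a source that chooses a register using two fair coins. We assign into a spare register and then rename. Convex combinations do not increase errors. If no assignment fails, both registers are therefore accurate to within $(|w|+1)u^2$.

**Reading a word.** Suppose a pointer to $w$ was written at clock probability $u'\le4^{-|w|-1}$, and the current clock probability is $u\le u'$. Maintain a second pointer to the prefix $v$ already read. Let $M_v=(L_v+H_v)/2$. If $v\ne w$, then $L_w-M_v$ is at least $4^{-|w|}$ when the next bit is 1, and at most $-4^{-|w|}$ when it is 0.

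Use the following source. With probability $1/2$, sample the register for $L_w$. Otherwise complement a sample of $L_v$ or $H_v$, chosen uniformly. With exact registers its mean would be $\frac12+\frac12(L_w-M_v)$. The actual mean is on the same side of $1/2$, at distance at least

$$\tfrac12\,4^{-|w|}-(|w|+1)u'^2\ge2u'-u'\ge u.$$

Comparison therefore returns the next bit, which we append to the second pointer.

*Proof of Theorem 7.* Encode the configuration of $A$ before step $t$ as a binary word $w_t$, using a fixed-length code for cells and an end symbol. Include a second track holding $t$ in binary, least significant bit first, and never delete cells. A one-pass finite transducer computes $w_{t+1}$ from $w_t$. It delays its output by one cell to allow left moves, and it draws any coin, channel sample, or replayed symbol that the step requires.

There is a constant $c$ such that, as long as $A$ has used at most $S$ cells,

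$$\log_2t\le|w_t|=O(S+\log t),\qquad0\le|w_{t+1}|-|w_t|\le c.$$

Run the transducer with three pointers: the stored word, the prefix read, and the word being written. During step $t$ use the clock setting

$$k_t=3|w_t|+k_0,$$

where $k_0\ge2c+2$ is a large constant. The transducer knows by how much the word grew, so it can advance the clock between steps. Write $w_1$ at setting $k_1$. Since $k_t\ge2|w_{t+1}|+2$, every word is written accurately enough to be read.

Step $t$ makes $O(k_t)$ calls to the procedures of Lemma 6. Conditional on no earlier failure, it fails with probability

$$O(k_t^2\,2^{-k_t})=O(2^{-2k_t/3})=O(2^{-2k_0/3}\,t^{-2}).$$

Choose $k_0$ so that the sum over all $t$ is at most $\delta/2$. The coins and input samples supplied to the transducer are fresh and have the correct law. The program can thus be coupled to follow $A$ until its first failure.

Fix $\tau$ and $S$. Count the steps of all calls begun before a failure, within the first $\tau$ steps of $A$, and while $A$ has used at most $S$ cells. Each such call has $k=O(S+\log\tau)$, so the expected total is $2^{O(S+\log\tau)}$. By Markov's inequality, the total exceeds $2/\delta$ times this bound with probability at most $\delta/2$. Lemma 4 turns the program into a decoder with one token per step. □

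*Proof of Theorem 8.* Suppose a decoder decides $L$ in $T=2^{O(S)}$ tokens. Apply Theorem 3 with $t=n+2T+1$ and $\delta=1/20$, supplying replayed symbols from the input tape when needed. The resulting machine uses $O(S)$ cells, always halts, and is correct with probability above $3/5$. A majority vote puts $L$ in $\mathsf{BPSPACE}(S)$.

Conversely, take a $\mathsf{BPSPACE}(S)$ machine with error $1/10$. It halts on every coin sequence, so no configuration repeats, and its running time is $2^{O(S)}$. For an ordinary prompt, let $A$ recover $x$ by Lemma 5, with error $1/10$, and then run this machine. With replay, let $A$ keep the input-head position in binary and fetch each symbol by reading one full period. In both cases, outside the recovery failure, a one-tape implementation uses $O(S)$ cells and $2^{O(S)}$ steps. Theorem 7 with $\delta=1/10$ gives total error at most $3/10$. This proves (7).

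The equality with $\mathsf{PSPACE}$ follows from $\mathsf{BPSPACE}(S)\subseteq\mathsf{DSPACE}(S^2)$ (Borodin et al., 1983).

For an arbitrary decidable language, let $A$ recover $x$ and run a decider. The decoder of Theorem 7 does not depend on $\tau$ or $S$, so it decides the language. Conversely, the distribution of a decoder's first $T$ tokens is exactly computable. Increasing $T$ until one verdict has probability above $1/2$ decides its language. This last argument also applies to $r=\infty$. □

## F DISJOINTNESS AND IDEAL ROUNDING

### F.1 The time–precision construction

*Proof of Theorem 9.* Divide the $2N$ input bits into at most $B$ consecutive blocks of length at most $m=\lceil2N/B\rceil$. We use the quadratic addressing of Anonymous (2027). Give the marker key 0, and give every position in block $j$ the key $(1+j^2,j,1)$. The query $\lambda(-1,2i,-i^2)$ gives the marker score 0 and gives block $j$ the score

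$$-\lambda\big(1+(j-i)^2\big).$$

These integers have $O(\log(B+1))$ bits. By (4), the exponentials are 1 at the marker, $\sigma$ in block $i$, and 0 elsewhere.

Use the values of Appendix C, with the marker carrying the start values. One attention row then samples every row of the transition matrix of block $i$. For $r=\infty$, keep only the responses with $D=1$. As in Appendix B, they can be recognized, and by (9) they occur with probability at least $2^{-m}$.

The matrix entries are multiples of $2^{-\kappa m}$. By Hoeffding's inequality, $2^{Cm}\log(2B)$ attention rows recover the matrix, and hence the block, with error at most $1/(3B)$, for a constant $C$. The controller recovers every block and evaluates disjointness.

Take $B=\lceil C'N/\log_2Q\rceil$ for a large constant $C'$. For large $N$ and $Q\ge N^3$, both $2^{Cm}$ and $B\log(2B)$ are at most $\sqrt Q$. The reader therefore uses at most $Q$ rows, and its precision is $O(\log(2+N/\log Q))$. □

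### F.2 Universality from tallies

*Proof of Theorem 10.* Decidability was shown in Appendix E. For the other direction, Lemmas 4 and 5 reduce the task to simulating a Turing machine with access to channel samples. A finite control with finitely many counters can hold a Turing tape (Minsky, 1967). It thus suffices to implement counters whose zero tests have arbitrarily small total error.

To *race* tallies with counts $a\ne b$, sample both until exactly one fires, and declare that one smaller. For $a<b$, the odds of error are

$$\frac{2^{-b}(1-2^{-a})}{2^{-a}(1-2^{-b})}\le2^{-(b-a)}.$$

The error probability is therefore at most $1/(1+2^{|a-b|})\le1/3$.

Represent a counter $c\ge0$ by two tallies with $a-b=2c-1$. An increment adds two to $a$, and a decrement adds two to $b$. Then $c=0$ exactly when $a<b$, so one race is a zero test with error at most $1/3$.

To amplify it, use two vote tallies, one for each answer, and two clock tallies that both start at a large constant $k_0$. The clocks alternate between being active and passive from one test to the next. A test repeats the following until the active clock fires: run a race, increment the vote tally for its answer, increment the passive clock, and sample the active clock. It then races the two vote tallies and returns the answer whose tally is declared larger.

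Suppose the active clock has count $k$, at least that of the passive clock. Earlier tests have then cast at most $2k$ votes. The number $M$ of new votes is geometric with mean $2^k$ and is independent of the votes. The test can fail in three ways.

1. We have $M<100k$. This has probability at most $100k\,2^{-k}$.
2. Given $M\ge100k$, the correct answer leads by less than $M/6$ among the new votes. By Hoeffding's inequality, this has probability at most $e^{-M/72}\le e^{-k}$.
3. The correct answer leads overall by at least $100k/6-2k\ge k$, but the final race errs. This has probability at most $2^{-k}$.

If none of these occurs, the answer is correct, and the next active clock has count at least $100k$. The hypothesis therefore persists, and test $j$ has $k\ge100^{j-1}k_0$. The sum of all failure probabilities tends to zero as $k_0\to\infty$. □
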